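\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[skip=0.5\baselineskip plus 2pt minus 1pt]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{standing}{Standing assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[An elementary proof of a dimension bound]{An elementary proof of the dimension bound for polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Hieu's theorem that, under the Abadie constraint qualification, the Jacobian ranks of the Karush--Kuhn--Tucker maps bound the dimension of the solution set of a polynomial variational inequality. A count of monomials produces a polynomial identity, and the bound is read off from the lowest-order term of that identity. The argument needs no implicit function theorem, no smooth stratification, and no theorem on the dimension of images. It also gives the finiteness criterion and the bound for polynomial complementarity problems.
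\end{abstract}

\maketitle

\section{Introduction}

Given a polynomial map $F:\R^n\to\R^n$ and a set $K\subset\R^n$ cut out by convex polynomial inequalities and affine equations, the \emph{polynomial variational inequality} asks for the points of
$$\Sol(K,F):=\{x\in K:\ \langle F(x),y-x\rangle\geq0\ \text{ for all } y\in K\}.$$
This set is semialgebraic, so it has a dimension. We refer to \cite{FaPa03} for variational inequalities in general, and to \cite{Gowda16} for the polynomial complementarity problem, which is the case $K=\R^n_+$.

Hieu \cite[Theorem 3.3]{Hieu} proved the following under the Abadie constraint qualification. The solutions with a prescribed set of active constraints form a set whose dimension is at most the largest corank of the Jacobian matrix of the corresponding Karush--Kuhn--Tucker (KKT) map at its zeros. The proof in \cite{Hieu} has three stages. The implicit function theorem and the invariance of dimension under semialgebraic injections bound the dimension of the KKT zero set locally. A cell of maximal dimension makes the bound global. Finally, the multipliers are removed by the theorem that semialgebraic maps do not raise dimension. The first two stages can be abbreviated by quoting more theory, either smooth stratification \cite[Chapter 9]{BCR98} or the inequality between the dimension and the embedding dimension of a local ring \cite[Corollary 11.15]{AM69}. The passage from rank to dimension then rests on the quoted theorem.

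We replace all three stages by one computation (Lemma~\ref{lem:main}) and obtain the full statement (Theorem~\ref{thm:main}). Take $d$ of the coordinates and $r$ of the equations of a polynomial system in $N$ unknowns. If $d+r>N$, these polynomials satisfy an identity, by a count of monomials. At a zero where the $r$ equations have independent gradients, the lowest-order term of the identity forces a nontrivial equation on the $d$ coordinates alone. These coordinates therefore cannot fill an open set. The computation uses only linear algebra, and the dimension of the KKT zero set never enters. For complementarity problems it gives the bound of \cite[Corollary 4.2]{Hieu} without multipliers or Schur complements (Corollary~\ref{cor:pcp}).

Both ingredients are classical. An algebraic relation between the equations of a square system and one further polynomial has been used to count the nonsingular solutions of the system; see Wooley \cite{Wooley96} and P\l oski's account \cite{Ploski05} of the method of Perron. This is the closest precedent for our argument, and corresponds to $d=1$ and $r=N$. Passing to the lowest homogeneous part of a relation is the usual way to show that local parameters are algebraically independent \cite[Corollary 11.21]{AM69}. Our contribution is to run this argument for arbitrary $d$ and $r$, so that it eliminates the multipliers and bounds the dimension in a single step. The dimension bounds themselves are Hieu's.

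Section~\ref{sec:pre} fixes the definitions. The theorem is proved in Section~\ref{sec:bounds}, and complementarity problems are treated in Section~\ref{sec:pcp}.

\section{Preliminaries}\label{sec:pre}

The setting and the notation are those of \cite{Hieu}. We write $[m]=\{1,\dots,m\}$, and $J_P$ for the Jacobian matrix of a map $P$. A \emph{coordinate projection} $\R^N\to\R^d$ keeps $d$ of the coordinates and deletes the others.

\subsection{Semialgebraic sets and dimension}

A set is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial equations and inequalities. Such a set $S$ can be partitioned into finitely many cylindrical cells, each semialgebraically homeomorphic to an open cube \cite[Section 2.3]{BCR98}. The largest dimension of these cubes is $\dim(S)$, and $\dim(\emptyset)=-\infty$. In particular, $\dim(S)\leq0$ means that $S$ is finite. We need two basic properties of this definition:
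\begin{itemize}
\item[(D1)] if $\dim(S)=d\geq0$, then the image of $S$ under some coordinate projection to $\R^d$ has nonempty interior;
\item[(D2)] the dimension of a finite union of semialgebraic sets is the largest of their dimensions; in particular, dimension is monotone under inclusion.
\end{itemize}
For (D2), see \cite[Proposition 2.8.5(i)]{BCR98}. Property (D1) comes from the shape of a cell. In a cylindrical cell of dimension $d$, exactly $d$ coordinates range over open intervals, and each of the others is a function of the preceding coordinates. Deleting the latter maps the cell onto an open subset of $\R^d$ \cite[Chapter 3, (2.7)]{vdD98}. No differentiability of the cells is involved.

\subsection{Polynomial variational inequalities}

\begin{standing}
The map $F:\R^n\to\R^n$ is polynomial, and
$$K=\{x\in\R^n:\ g_i(x)\leq0\ (i\in[m]),\ h_j(x)=0\ (j\in[\ell])\}$$
is nonempty, with each $g_i$ a convex polynomial and each $h_j$ affine.
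\end{standing}

For $\alpha\subset[m]$, the \emph{pseudo-face} $K_\alpha$ consists of the points $x\in K$ with $\{i:g_i(x)=0\}=\alpha$. The sets
$$S_\alpha:=\Sol(K,F)\cap K_\alpha$$
cover $\Sol(K,F)$. They are semialgebraic, being defined by first-order formulas \cite[Proposition 2.2.4]{BCR98}.

The tangent cone $T_K(x)$ is the set of limits of sequences $(y^k-x)/t_k$ with $y^k\in K$, $y^k\to x$, and $t_k\downarrow0$. The \emph{Abadie constraint qualification} (ACQ) holds on $K$ if, for all $\alpha$ and all $x\in K_\alpha$,
$$T_K(x)=\{v:\ \langle\nabla g_i(x),v\rangle\leq0\ (i\in\alpha),\ \langle\nabla h_j(x),v\rangle=0\ (j\in[\ell])\}.$$
If $x\in S_\alpha$, then passing to the limit shows that $\langle F(x),\cdot\rangle$ is nonnegative on $T_K(x)$. Under the ACQ, Farkas' lemma therefore gives multipliers $\lambda_i\geq0$ and $\mu_j\in\R$ with
\begin{equation}\label{KKT}
F(x)+\sum_{i\in\alpha}\lambda_i\nabla g_i(x)+\sum_{j\in[\ell]}\mu_j\nabla h_j(x)=0.
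\end{equation}
This is the usual KKT equation \cite[Proposition 1.3.4]{FaPa03}.

\section{Upper bounds for dimensions}\label{sec:bounds}

The following lemma carries the whole argument, and we prove it from first principles.

\begin{lemma}\label{lem:main}
Let $P:\R^N\to\R^p$ be a polynomial map, $\pi:\R^N\to\R^d$ a coordinate projection, and $r$ an integer with $d+r>N$. Put
$$W:=\{z\in\R^N:\ P(z)=0,\ \rank(J_P(z))\geq r\}.$$
Then some nonzero polynomial vanishes on $\pi(W)$. In particular, $\pi(W)$ has empty interior.
\end{lemma}

\begin{proof}
At each point of $W$, some $r$ components of $P$ have independent gradients. It suffices to find a polynomial for each choice of $r$ components and take the product. So we may assume that $p=r$, and then $J_P(z)$ is surjective for every $z\in W$.

Let $f_1,\dots,f_{d+r}$ be the components of $(\pi,P)$. The $D^{d+r}$ products $\prod_i f_i^{a_i}$ with $0\leq a_i<D$ have degree $O(D)$, so they lie in a vector space of dimension $O(D^N)$. For large $D$ they are linearly dependent. Thus there is a nonzero polynomial $H(u,y)$ on $\R^d\times\R^r$ with
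\begin{equation}\label{relation}
H(\pi(z),P(z))=0\quad\text{for all } z\in\R^N.
\end{equation}
Write $H=H_e+H_{e+1}+\cdots$, where $H_j$ is homogeneous of degree $j$ in $y$ and $H_e\neq0$.

Let $z\in W$ and $v\in\R^N$. Since $P(z+tv)=tJ_P(z)v+O(t^2)$, evaluating \eqref{relation} at $z+tv$ gives
$$0=t^eH_e\big(\pi(z),J_P(z)v\big)+O(t^{e+1}).$$
Hence $H_e(\pi(z),J_P(z)v)=0$ for all $v$. As $J_P(z)$ is surjective, $H_e(\pi(z),\cdot)$ is the zero polynomial. So every coefficient $c(u)$ of $H_e$, viewed as a polynomial in $y$, vanishes on $\pi(W)$, and at least one of these coefficients is a nonzero polynomial.
\end{proof}

For $\alpha\subset[m]$, let $N_\alpha:=n+|\alpha|+\ell$. The \emph{KKT map} $\Phi_\alpha:\R^{N_\alpha}\to\R^{N_\alpha}$ sends $(x,\lambda,\mu)\in\R^n\times\R^{|\alpha|}\times\R^\ell$ to
$$\Big(F(x)+\sum_{i\in\alpha}\lambda_i\nabla g_i(x)+\sum_{j\in[\ell]}\mu_j\nabla h_j(x),\ \big(g_i(x)\big)_{i\in\alpha},\ \big(h_j(x)\big)_{j\in[\ell]}\Big).$$
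With the convention $\min\emptyset=+\infty$, put
$$Z_\alpha:=\Phi_\alpha^{-1}(0),\qquad r_\alpha:=\min_{z\in Z_\alpha}\rank(J_{\Phi_\alpha}(z)).$$

\begin{theorem}[{Hieu \cite[Theorem 3.3]{Hieu}}]\label{thm:main}
Let the ACQ hold on $K$.
\begin{enumerate}
\item[\rm(a)] Each $\alpha\subset[m]$ satisfies
\begin{equation}\label{face}
\dim(\Sol(K,F)\cap K_\alpha)\leq\min\{\dim(K_\alpha),\ N_\alpha-r_\alpha\},
\end{equation}
and therefore
\begin{equation}\label{global}
\dim(\Sol(K,F))\leq\max_{\alpha\subset[m]}\ \min\{\dim(K_\alpha),\ N_\alpha-r_\alpha\}.
\end{equation}
\item[\rm(b)] The set $\Sol(K,F)$ is finite if, for each $\alpha\subset[m]$, the determinant of $J_{\Phi_\alpha}$ has no zero on $Z_\alpha$ (for example, if it has no zero on $\R^{N_\alpha}$).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $S_\alpha\neq\emptyset$. Let $d:=\dim(S_\alpha)$; then $d\leq\dim(K_\alpha)$ by (D2). By (D1), the projection of $S_\alpha$ to some $d$ of the coordinates $x_i$ has nonempty interior. By \eqref{KKT}, every $x\in S_\alpha$ extends to a point $(x,\lambda,\mu)\in Z_\alpha$, so the projection of $Z_\alpha$ to the same $d$ coordinates also has nonempty interior. Now $Z_\alpha$ is the set $W$ of Lemma~\ref{lem:main} for $P=\Phi_\alpha$ and $r=r_\alpha$. The lemma thus forces $d+r_\alpha\leq N_\alpha$. This gives \eqref{face}, and \eqref{global} follows by (D2).

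(b) Here each $r_\alpha$ is $N_\alpha$ or $+\infty$, so \eqref{global} gives $\dim(\Sol(K,F))\leq0$.
\end{proof}

In the proof of the lemma, it would not be enough to set $y=0$ in $H$. The next example shows why the lowest nonzero term is needed.

\begin{example}
Take $K=\R^2$, with no constraints, and $F(x)=(x_1x_2,\ x_2^2-x_2)$. The only KKT map is $F$. Its zeros are the points of the line $x_2=0$, where $J_F$ has rank $1$, and the point $(0,1)$, where $J_F$ has rank $2$. Both sides of \eqref{global} equal $1$.

Apply the lemma with $P=F$, $r=2$, and $\pi(x)=x_1$. Since the line projects onto $\R$, every relation \eqref{relation} has $H(u,0)=0$ identically. One such relation is
$$H(u,y)=uy_1+u^2y_2-y_1^2.$$
Its lowest part is $H_1=uy_1+u^2y_2$, and the coefficient $c(u)=u$ singles out the first coordinate of the nonsingular zero $(0,1)$.
\end{example}

\begin{remark}
Part (b) can be proved with no semialgebraic geometry at all. Under its hypothesis, Lemma~\ref{lem:main} with $d=1$ and $r=N_\alpha$ shows that each coordinate takes only finitely many values on $Z_\alpha$. So $Z_\alpha$ is finite, and by \eqref{KKT} so is $S_\alpha$.
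\end{remark}

\section{Polynomial complementarity problems}\label{sec:pcp}

Now let $K=\R^n_+$, with $g_i(x)=-x_i$. A point $x$ is a solution exactly when $x\geq0$, $F(x)\geq0$, and $x_iF_i(x)=0$ for all $i$. For $\beta\subset[n]$, let $J_F(x)_{\beta\beta}$ be the principal submatrix of $J_F(x)$ on the indices in $\beta$, and set
$$s_\beta:=\min_{x\in\R^n_+}\rank\big(J_F(x)_{\beta\beta}\big),\qquad s_\emptyset:=0.$$

\begin{corollary}[{Hieu \cite[Corollary 4.2]{Hieu}}]\label{cor:pcp}
Every polynomial map $F:\R^n\to\R^n$ satisfies
$$\dim(\Sol(\R^n_+,F))\leq\max_{\beta\subset[n]}\big(|\beta|-s_\beta\big).$$
If no principal minor of $J_F$ has a zero on $\R^n_+$, there are only finitely many solutions.
\end{corollary}

\begin{proof}
Suppose that $S_\alpha\neq\emptyset$, and put $\beta:=[n]\setminus\alpha$. The map
$$P(x):=\big((F_i(x))_{i\in\beta},\ (x_i)_{i\in\alpha}\big)$$
vanishes on $S_\alpha$. The kernel of $J_P(x)$ is given by $v_\alpha=0$ and $J_F(x)_{\beta\beta}v_\beta=0$, so $J_P$ has rank at least $|\alpha|+s_\beta$ on $S_\alpha$. Property (D1) and Lemma~\ref{lem:main} give
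$$\dim(S_\alpha)\leq n-|\alpha|-s_\beta=|\beta|-s_\beta,$$
and the bound follows by (D2). The hypothesis on the minors means that $s_\beta=|\beta|$ for all $\beta$, in which case the bound is $0$.
\end{proof}

\end{document}
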